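# Approximating Globalized Γ-Robust 0/1-Problems under Scaling: An Asymptotically Tight Trade-off Between Ratio and Number of Nominal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In globalized Γ-robust optimization under scaling, an adversary may inflate up to Γ cost deviations by a common factor and is charged an uncertainty reserve for doing so. Bärmann, Büsing and Liers showed that the resulting counterpart is weakly NP-hard for shortest paths.

We determine how well it can be approximated with a solver for the nominal problem. We consider 0/1-minimization with non-negative data and a fixed reserve that vanishes on the core uncertainty set. Each such reserve has an explicit curve $\rho\colon[0,1)\to[1,\infty]$. Every ratio above $\rho(\kappa)$ is attained with $O(\Gamma^2n^{\kappa\Gamma+1})$ nominal problems. For large Γ, every ratio below $\rho(\kappa)$ needs a strictly larger coefficient of Γ in the exponent, even with adaptive and randomized oracle calls. For a quadratic reserve, $\rho(\kappa)=4/(4-(1-\kappa)^2)$. The polynomial threshold $\rho(0)$ equals a price of anarchy from selfish routing.

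Beating $\rho(0)$ is NP-hard for a specially constructed, polynomially solvable nominal problem. Under the Small Set Expansion Hypothesis, the same holds for directed minimum cuts. Under the Strong Exponential Time Hypothesis, the lower bound on the exponent carries over to running times, again for specially constructed problems.

**Keywords:** Globalized Robust Optimization, Budgeted Uncertainty, Approximation Algorithms, Oracle Complexity

**Mathematics Subject Classification:** 90C17 - 90C27 - 68W25 - 68Q17

## 1 Motivation

A robust solution comes with a guarantee only for the scenarios in a prescribed set. Globalized robustness, due to Ben-Tal et al. (2006, 2017), extends the guarantee to scenarios further out and weakens it as their distance grows. For combinatorial problems, the usual uncertainty set is that of Bertsimas and Sim (2003), in which at most Γ of the $n$ cost coefficients deviate. Its main attraction is that the robust problem reduces to $n+1$ nominal problems.

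Bärmann et al. (2019) combine the two ideas by charging the adversary an *uncertainty reserve*. For convex reserves that depend on the number of deviations, they state a reduction to nominal problems which is fixed-parameter tractable in Γ. Reserves that depend on a factor $\delta$ scaling the deviations behave differently. Theorem 4.2 of their paper shows weak NP-hardness for shortest paths with a linear reserve and $\Gamma=n$. This leaves open which approximation ratios a nominal solver can deliver under scaling, and whether a small Γ helps.

We answer both questions for 0/1-minimization with non-negative data and any fixed reserve that vanishes on the core set. The answer is the curve $\rho$ defined in (3). As Γ grows, $\rho(\kappa)$ is the threshold for the ratios obtainable from $n^{\kappa\Gamma+O(1)}$ oracle calls (Theorem 4.5). In particular, polynomially many calls give every ratio above $\rho(0)$. Ratios below $\rho(0)$ are out of reach even with $g(\Gamma)\,n^{O(1)}$ calls, for any function $g$. For a quadratic reserve and fixed Γ, we locate a jump exactly whenever $1\le j\le\Gamma-2$ and $\Gamma-j$ is even: $O(n^j)$ calls suffice above $\rho(j/\Gamma)$, and $\Omega(n^{j+1})$ are needed below it.

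Similar barriers hold when the feasible set is given explicitly. We construct efficiently solvable nominal problems for which the lower bounds follow from P ≠ NP or from the Strong Exponential Time Hypothesis (SETH). Under the Small Set Expansion Hypothesis (SSEH), $\rho(0)$ is also the threshold for bipartite vertex covers and directed minimum cuts. Thus, under SSEH, the weak NP-hardness result can be strengthened to tight inapproximability by passing from paths to cuts. We claim no such bound for shortest paths themselves.

Our algorithm combines partial enumeration with weighted sums, a technique used by Ravi and Goemans (1996) for constrained spanning trees. Doron-Arad et al. (2026) give recent Lagrangian results for matroids. Without matroid structure, Bazgan et al. (2022) determine how well weighted sums of fixed objectives approximate a Pareto set. For $\Gamma=n$, the guarantee $\rho(0)$ is a consequence of that kind of analysis. Their tightness results concern weighted sums, whereas our lower bounds allow arbitrary cost vectors and determine the value of each further enumerated element. Mestre (2007) proves a limit for black-box Lagrangian methods in partial covering, and Esmer et al. (2024) obtain tight oracle trade-offs for exponential-time approximation.

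The closest lower bound we know is by Lee et al. (2010). They plant one set in a family defined by two cardinalities and obtain a bound of $2^{\Omega(\sqrt n)}$ oracle calls for an objective designed for that purpose. We use this planting idea for a prescribed convex objective, with an analysis sharp enough to match an algorithm. The use of list decoding to turn oracle bounds into NP-hardness is due to Dobzinski and Vondrák (2012). Our result on cuts builds on Manurangsi (2017). Recent work on globalized regret (Kurtz and van Parys, 2026) concerns a different objective.

Section 2 sets up the model and defines $\rho$. Section 3 gives the algorithm and Section 4 the matching oracle bound. Section 5 treats explicitly given problems, Section 6 evaluates the bounds for linear and quadratic reserves, and Section 7 concludes.

## 2 Globalized Γ-Robustness under Scaling

### 2.1 The Model

Let $\emptyset\ne X\subseteq\{0,1\}^n$. We identify 0/1-vectors with subsets of $[n]=\{1,\dots,n\}$ and write $w(x)=\sum_{i\in x}w_i$. We are given nominal costs $c\in\mathbb R^n_+$, deviations $d\in\mathbb R^n_+$ and a budget $\Gamma\in[n]$. In a scenario of magnitude $\delta$, at most Γ coefficients rise from $c_i$ to at most $c_i+\delta d_i$.

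The magnitude ranges over an interval $I=[\underline\delta,\bar\delta]$ or $I=[\underline\delta,\infty)$, where $\underline\delta\ge0$. The reserve is a non-decreasing function $f\colon I\to\mathbb R_+$ with $f(\underline\delta)=0$, so the core scenarios are free of charge. Subtracting a constant to achieve this does not change the optimal solutions, and it makes the objective non-negative.

Let $T(x)$ be the sum of the Γ largest deviations in $x$, or of all of them if $|x|<\Gamma$. The globalized counterpart minimizes

$$
\operatorname{grob}(x)=\sup_{\delta\in I}\{c(x)+\delta T(x)-f(\delta)\}=c(x)+\varphi(T(x)),\qquad \varphi(t):=\sup_{\delta\in I}\{\delta t-f(\delta)\}, \tag{1}
$$

over $X$. We assume that $\varphi$ is finite on $\mathbb R_+$ and not identically zero. It is then convex, continuous and non-decreasing, with $\varphi(0)=0$. The reserve is fixed throughout, and constants may depend on it and on the target ratio. For $r\ge1$, a solution $x\in X$ is *$r$-approximate* if $\operatorname{grob}(x)\le r\cdot\mathrm{OPT}$.

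In the *oracle model*, an algorithm knows everything except $X$. A *call* submits a vector $w\in\mathbb R^n$ and receives a minimizer of $w$ over $X$, with ties broken by the oracle. Our algorithm uses only non-negative, non-adaptive calls. Our lower bound allows arbitrary signs, adaptivity, randomization and unlimited computation.

### 2.2 The Curve of a Reserve

For $0\le a<s$, let $L_{a,s}$ be the affine function that agrees with $\varphi$ at $a$ and $s$. For $a<t<s$ and $\varphi(s)>0$, put

$$
R(a,t,s):=\frac{\varphi(s)}{\varphi(t)+\frac{s-t}{s-a}\,\bigl(\varphi(s)-\varphi(a)\bigr)},\qquad\text{so that}\qquad 1-\frac1{R(a,t,s)}=\frac{L_{a,s}(t)-\varphi(t)}{\varphi(s)}. \tag{2}
$$

The denominator of $R$ is positive, and $R$ is continuous. To interpret it, take two solutions with $T$-values $a$ and $s$ and the same objective value $\varphi(s)$. A third solution on the segment between them in the $(T,c)$-plane, with $T$-value $t$, is better by the factor $R(a,t,s)$. For $\kappa\in[0,1)$, we define

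$$
\rho(\kappa):=\sup\{R(\kappa s,t,s)\mid \kappa s<t<s,\ \varphi(s)>0\}\in[1,\infty]. \tag{3}
$$

**Remark 2.1.** *With $\ell(t):=\varphi(t)/t$, we have $R(0,t,s)=s\ell(s)/\bigl(t\ell(t)+(s-t)\ell(s)\bigr)$. Hence $\rho(0)$ is the Pigou bound of the latency function $\ell$, which governs the price of anarchy in selfish routing (Roughgarden, 2003; Correa et al., 2004).*

The algorithm needs two consequences of the definition.

**Lemma 2.2.** *Suppose that $\rho(\kappa)<\infty$, and let $\beta:=1-1/\rho(\kappa)$.*

1. *If $\kappa s\le a<s$ and $t\in[a,s]$, then $\varphi(t)\le L_{a,s}(t)\le\varphi(t)+\beta\varphi(s)$.*
2. *For every $\varepsilon>0$ there is an $\eta>0$ such that $\varphi((1+\eta)t)\le(1+\varepsilon)\varphi(t)$ for all $t\ge0$.*

*Proof.* By convexity, $\varphi\le L_{a,s}\le L_{\kappa s,s}$ on $[a,s]$. The first claim now follows from (2) and (3) if $\varphi(s)>0$, and it is trivial otherwise.

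For the second claim, let $u:=1-(1-\kappa)(1-\beta)/2\in(\kappa,1)$. For $s>0$, we have
$$L_{\kappa s,s}(us)\ge\frac{u-\kappa}{1-\kappa}\,\varphi(s)=\frac{1+\beta}{2}\,\varphi(s).$$
The first claim therefore gives $\varphi(us)\ge\frac{1-\beta}2\varphi(s)$, that is, $\varphi(t/u)\le\frac{2}{1-\beta}\varphi(t)$ for all $t\ge 0$. For $0<\eta\le1/u-1$, convexity yields
$$\varphi((1+\eta)t)\le\varphi(t)+\frac{\eta}{1/u-1}\,\varphi(t/u).$$
It remains to choose $\eta$ small enough. □

## 3 An Approximation via Nominal Problems

We guess the $j$ largest deviations of an optimal solution and forbid all other elements with a larger deviation than the smallest guessed one. The guessed elements then account for at least a fraction $j/\Gamma$ of the largest possible value of $T$. It thus suffices to linearize $\varphi$ on an interval $[a,s]$ with $a\ge(j/\Gamma)s$.

**Theorem 3.1.** *Let $\kappa\in[0,1)$ and $r>\rho(\kappa)$. There is an $\eta>0$, depending only on $f$, $\kappa$ and $r$, with the following property. For all integers $1\le j\le\Gamma$ with $j\ge\kappa\Gamma$, an $r$-approximate solution can be found by solving at most*
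$$(N+1)^2\sum_{i=0}^{j}\binom ni,\qquad N:=\Bigl\lceil\frac{\Gamma}{\eta j}\Bigr\rceil,$$
*nominal problems with non-negative costs.*

*Proof.* Let $\beta:=1-1/\rho(\kappa)$. Since $1+\beta r<r$, we can choose $\varepsilon>0$ with $(1+\varepsilon)(1+\beta r)\le r$. Take $\eta$ from Lemma 2.2.

*The algorithm.* Consider each $J\subseteq[n]$ with $|J|\le j$. Let $D:=\min_{i\in J}d_i$ if $|J|=j$, and $D:=0$ otherwise. Let $X_J$ consist of those $x\in X$ for which $d_i\le D$ for all $i\in x\setminus J$. For $l=0,\dots,N$, define
$$\theta_l:=\frac{lD}{N},\qquad t_l:=d(J)+(\Gamma-j)\theta_l,\qquad E_l(x):=\sum_{i\in x\setminus J}\max\{d_i-\theta_l,0\}.$$
For each pair $l\le h$, let $L:=L_{t_l,t_h}$ if $t_l<t_h$, and let $L$ be the constant $\varphi(t_l)$ otherwise. We solve

$$
\min_{x\in X_J}\ c(x)+L\bigl(t_l+E_l(x)\bigr). \tag{4}
$$

As $L$ is affine and non-decreasing, this is a nominal problem with non-negative costs, up to an additive constant. The restriction to $X_J$ is imposed by giving each forbidden element a cost above the sum of all other costs. If $X_J$ is empty, the call merely returns some other member of $X$. We output the best solution obtained.

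*The right guess.* Let $x^*$ be optimal. If $|x^*|<j$, then (4) with $J=x^*$ returns an $x$ with $c(x)\le c(x^*)$ and $T(x)\le d(J)=T(x^*)$, and we are done.

Otherwise, let $J$ consist of $j$ elements of $x^*$ with the largest deviations. Then $x^*\in X_J$. Since $d(J)\ge jD$, we have

$$
t_0\ge\frac j\Gamma\,t_N\ge\kappa t_N\qquad\text{and}\qquad t_{i+1}-t_i=\frac{(\Gamma-j)D}{N}\le\eta\, t_0\quad(0\le i<N). \tag{5}
$$

For $x\in X_J$, the value $T(x)$ is at most $d(J)$ plus the sum of the $\Gamma-j$ largest deviations in $x\setminus J$. Each of these deviations $d_i$ is at most $D$ and at most $\theta_l+\max\{d_i-\theta_l,0\}$. Hence, for every $l$,

$$
T(x)\le\min\{t_N,\ t_l+E_l(x)\}. \tag{6}
$$

Let $y_1\ge y_2\ge\dots$ be the deviations in $x^*$, padded with zeros. Choose the smallest $l$ with $\theta_l\ge y_\Gamma$, which exists because $y_\Gamma\le D$. Then
$$\tau:=t_l+E_l(x^*)=d(J)+\sum_{i=j+1}^{\Gamma}\max\{y_i,\theta_l\}.$$
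This shows $t_l\le\tau\le t_N$. Moreover, $\theta_l\le y_\Gamma+D/N$, so (5) gives $\tau\le(1+\eta)T(x^*)$. With $V:=r\cdot\mathrm{OPT}$, it follows that

$$
c(x^*)+\varphi(\tau)\le(1+\varepsilon)\,\mathrm{OPT}\le V. \tag{7}
$$

In particular, $\varphi(t_l)\le V$. Let $h$ be the smallest index with $\varphi(t_h)>V$, and $h:=N$ if there is none. Then $h\ge l$ and $\tau\le t_h$. By (5) and the minimality of $h$, we also have $\varphi(t_h)\le(1+\varepsilon)V$.

*The returned solution.* Let $x$ solve (4) for this choice of $J$, $l$ and $h$. By (5), we have $t_l\ge\kappa t_h$, so Lemma 2.2 applies on $[t_l,t_h]$. (If $t_l=t_h$, its inequalities are trivial.) Using (7), we obtain

$$
\begin{aligned}
c(x)+L(t_l+E_l(x))&\le c(x^*)+L(\tau)\le c(x^*)+\varphi(\tau)+\beta\varphi(t_h)\\
&\le(1+\varepsilon)(1+\beta r)\,\mathrm{OPT}\le V.
\end{aligned} \tag{8}
$$

We claim that $T(x)\le t_h$. For $h=N$, this is part of (6). For $h<N$, inequality (8) gives $L(t_l+E_l(x))\le V<L(t_h)$. Hence $t_l+E_l(x)<t_h$, and (6) applies again.

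Thus $t:=\min\{t_h,\,t_l+E_l(x)\}$ lies in $[t_l,t_h]$ and is at least $T(x)$. Therefore
$$\varphi(T(x))\le\varphi(t)\le L(t)\le L(t_l+E_l(x)),$$
and (8) yields $\operatorname{grob}(x)\le V$. □

For $\kappa=0$ and $j=1$, the theorem uses $O(n\Gamma^2)$ calls. This is a polynomial-time algorithm whenever the nominal problem can be solved, and $\varphi$ evaluated, in polynomial time.

## 4 A Matching Lower Bound on the Number of Nominal Problems

We now show that the enumeration in Theorem 3.1 is unavoidable. We plant one good solution which stays invisible to the oracle unless a call singles out $j+1$ of its elements at once.

### 4.1 The Hard Instances

Consider integers $0\le j<k<\Gamma\le m$ and positive rationals $D$ and $H$. Put
$$\mu:=\frac{\Gamma-k}{\Gamma-j}\in(0,1),\qquad m':=j+\lceil\mu m\rceil.$$
We call these parameters *admissible for $r$* if

$$
m'\le m,\qquad H\ge\varphi(\Gamma D)-\varphi(jD),\qquad \varphi(\Gamma D)>r\Bigl(\varphi(kD)+\frac{m'}{m}H\Bigr). \tag{9}
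$$

**Lemma 4.1.** *Let $r\ge1$.*

1. *If $0\le j<k<\Gamma$ and $R(jD,kD,\Gamma D)>r$ for some $D>0$, then there are admissible parameters with these values of $j$, $k$ and $\Gamma$.*
2. *If $r<\rho(\kappa)$, then there are rational constants $\kappa'>\kappa$, $s$ and $H$ and an integer constant $C$ such that, for all large $\Gamma$, there are admissible parameters with $j=\lceil\kappa'\Gamma\rceil$, $m=C\Gamma$, $D=s/\Gamma$ and this $H$.*

*Proof.* For the first part, we may take $D$ rational by continuity. The assumption reads
$$\varphi(\Gamma D)>r\bigl(\varphi(kD)+\mu(\varphi(\Gamma D)-\varphi(jD))\bigr).$$
Choose $H$ slightly above $\varphi(\Gamma D)-\varphi(jD)$, and note that $m'/m\to\mu$ as $m\to\infty$.

For the second part, continuity provides rationals $\kappa<\kappa'<u<1$ and $s$ with $R(\kappa's,us,s)>r$. Let $\mu_0:=(1-u)/(1-\kappa')$. Choose $H$ slightly above $\varphi(s)-\varphi(\kappa's)$ and $C$ so large that
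$$\mu_0+1/C<1,\qquad \varphi(s)>r\bigl(\varphi(us)+(\mu_0+1/C)H\bigr).$$
Set $k:=\lceil u\Gamma\rceil$. Then $jD\ge\kappa's$, and as $\Gamma\to\infty$ we have $kD\to us$ and $m'/m\to\mu_0+\kappa'/C$. Thus (9) holds for all large Γ. □

Fix admissible parameters and an alphabet $\Lambda$ of size $p$. The ground set consists of a *red* and a *blue* copy of $[m]\times\Lambda$. Red elements have nominal cost $0$ and deviation $D$. Blue elements have nominal cost $H/m$ and deviation $0$. To reach a prescribed $n\ge2mp$, we add uncoloured elements with cost and deviation $0$.

Let $X_\emptyset$ be the family of all sets that contain

- at least Γ red elements, or
- at least $j$ red and at least $m$ blue elements.

For a word $z\in\Lambda^m$, let $K_z$ consist of the red elements $(i,z_i)$ with $i\le k$ and the blue elements $(i,z_i)$ with $i\le m'$. For $Z\subseteq\Lambda^m$, define
$$X_Z:=X_\emptyset\cup\{x\mid x\supseteq K_z\text{ for some }z\in Z\}.$$

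**Lemma 4.2.** *If $Z\ne\emptyset$, then no $r$-approximate solution over $X_Z$ lies in $X_\emptyset$.*

*Proof.* A set with at least Γ red elements has value at least $\varphi(\Gamma D)$. Every other member of $X_\emptyset$ has value at least $H+\varphi(jD)\ge\varphi(\Gamma D)$. On the other hand, $\operatorname{grob}(K_z)=\varphi(kD)+Hm'/m<\varphi(\Gamma D)/r$ by (9). □

For a cost vector $w$, let $A_w$ be the set of the $m$ cheapest red elements and $B_w$ the set of the $m$ cheapest blue elements, with ties broken by index. We say that $w$ *exposes* $z$ if $|K_z\cap A_w|>j$ or $|K_z\cap B_w|>j$.

**Lemma 4.3.** *If $w\in\mathbb R^n$ does not expose $z$, then $w(x)\ge\min_{x'\in X_\emptyset}w(x')$ for all $x\supseteq K_z$.*

*Proof.* Both $X_\emptyset$ and the family of supersets of $K_z$ are closed under adding elements. Raising all negative costs to zero therefore changes the minima over the two families by the same amount. It also leaves $A_w$ and $B_w$ sets of cheapest elements. So we may assume $w\ge0$ and $x=K_z$.

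Let $W_i$ be the total cost of the $i$ cheapest red elements, and let $W':=w(B_w)$. The minimum over $X_\emptyset$ is $\min\{W_\Gamma,\,W_j+W'\}$.

At least $k-j$ red elements of $K_z$ lie outside $A_w$. As $m\ge\Gamma$, each of them costs at least $(W_\Gamma-W_j)/(\Gamma-j)$. Fix $k-j$ of them. The other $j$ red elements of $K_z$ cost at least $W_j$ in total. Similarly, at least $m'-j\ge\mu m$ blue elements of $K_z$ lie outside $B_w$, and each costs at least $W'/m$. Since $(k-j)/(\Gamma-j)=1-\mu$, we conclude
$$w(K_z)\ge W_j+(1-\mu)(W_\Gamma-W_j)+\mu W'=(1-\mu)W_\Gamma+\mu(W_j+W'),$$
which is at least $\min\{W_\Gamma,\,W_j+W'\}$. □

### 4.2 Counting the Calls

**Theorem 4.4.** *Fix parameters that are admissible for $r$, let $n\ge2m$ and put $p:=\lfloor n/(2m)\rfloor$. Suppose that a randomized algorithm makes at most $q$ calls and returns an $r$-approximate solution with probability at least $1/2$ on every instance with this $n$ and Γ. Then*
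$$q\ge\frac{p^{\,j+1}}{4\binom m{j+1}}-1.$$

*Proof.* Draw $z\in\Lambda^m$ uniformly at random. Any $j+1$ given elements of one colour lie in $K_z$ with probability at most $p^{-(j+1)}$. Hence a fixed set of at most $m$ elements of one colour meets $K_z$ in more than $j$ elements with probability at most
$$\pi:=\binom m{j+1}p^{-(j+1)}.$$

Fix an oracle for $X_\emptyset$. By Lemma 4.3, there is an oracle for $X_{\{z\}}$ that gives the same answer to every call that does not expose $z$.

Now fix the random bits of the algorithm and run it on $X_\emptyset$. Its calls and its output $x$ do not depend on $z$. With probability at least $1-2q\pi$, none of these calls exposes $z$, and the run on $X_{\{z\}}$ is then identical. In that case, by Lemma 4.2, the algorithm succeeds only if $x\notin X_\emptyset$ and $x\supseteq K_z$. But a set $x\notin X_\emptyset$ has fewer than $\Gamma\le m$ red elements, so it contains the $k>j$ red elements of $K_z$ with probability at most $\pi$.

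Averaging over the random bits gives $1/2\le(2q+1)\pi$, which implies the claim. □

Together with Theorem 3.1, this gives our main result.

**Theorem 4.5.** *Let $\kappa\in[0,1)$ and $r\ge1$.*

1. *If $r>\rho(\kappa)$, then $O(\Gamma^2n^{\kappa\Gamma+1})$ calls suffice to find an $r$-approximate solution.*
2. *If $r<\rho(\kappa)$, then there are constants $\kappa'>\kappa$ and $C'$ such that, for all large Γ and all $n\ge C'\Gamma$, every randomized algorithm with success probability at least $1/2$ needs at least*
$$\Bigl(\frac{n}{C'\Gamma}\Bigr)^{\kappa'\Gamma}$$
*calls in the worst case.*

*Proof.* For the first part, apply Theorem 3.1 with $j=\max\{1,\lceil\kappa\Gamma\rceil\}$.

For the second part, take the parameters of Lemma 4.1(2) and put $C':=32eC^2/\kappa'$. In Theorem 4.4, we have $p\ge n/(4C\Gamma)$ and
$$\binom m{j+1}\le\Bigl(\frac{em}{j+1}\Bigr)^{j+1}\le\Bigl(\frac{eC}{\kappa'}\Bigr)^{j+1}.$$
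Hence $q\ge\frac14\bigl(8n/(C'\Gamma)\bigr)^{j+1}-1\ge\bigl(n/(C'\Gamma)\bigr)^{\kappa'\Gamma}$. □

Let $r<\rho(0)$. Fixing a large Γ shows that no bound of the form $g(\Gamma)\,n^{O(1)}$ on the number of calls is possible. Taking $n=\lceil2C'\Gamma\rceil$ shows that $2^{\Omega(n)}$ calls may be needed.

## 5 Hardness for Explicitly Given Problems

An algorithm that reads a description of $X$ is not bound by Theorem 4.5. This section shows that, under the stated complexity assumptions, such a description does not help in general.

### 5.1 Nominal Problems Built from Codes

We take $\Lambda=\mathbb F_p$ for a prime $p\ge m$ and let $Z$ consist of words $z(P):=(P(1),\dots,P(m))$ for certain polynomials $P$. By Lemma 4.3, the nominal problem over $X_Z$ is easy once we can list the exposed words of $Z$. We compare the cheapest member of $X_\emptyset$ with the cheapest superset of $K_z$ for each listed word $z$.

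SETH (Impagliazzo and Paturi, 2001) and the sparsification lemma (Impagliazzo et al., 2001) imply the following. For no $\varepsilon>0$ can the satisfiability of CNF formulas with $v$ variables and at most $v^2$ clauses be decided in time $O(2^{(1-\varepsilon)v})$.

**Theorem 5.1.** *Fix parameters that are admissible for $r$. There is a nominal problem that can be solved with $n\cdot\operatorname{polylog}n$ operations for every cost vector and has the following property. Unless SETH fails, there is no $\varepsilon>0$ for which $r$-approximate solutions with this Γ can be found in time $O(n^{j+2-\varepsilon})$.*

*Proof.* The feasible set is specified by a CNF formula $F$ with $v=(j+2)g$ variables and at most $v^2$ clauses. Let $p$ be the smallest prime that is at least $\max\{2^g,m\}$. Then $n=2mp=\Theta(2^g)$.

A polynomial $P$ of degree at most $j$ with coefficients in $\{0,\dots,2^g-1\}$ encodes an assignment to the first $(j+1)g$ variables. Let $Z$ contain $z(P)$ exactly if this assignment extends to a satisfying one. Given $P$, this can be tested by trying all $2^g$ extensions, in time $n\cdot\operatorname{polylog}n$.

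An exposed word is determined by interpolation from $j+1$ elements of $A_w$ or of $B_w$. There are at most $2\binom m{j+1}=O(1)$ such choices, so the nominal problem can be solved within the stated bound.

By Lemma 4.2, an $r$-approximate solution lies outside $X_\emptyset$ if and only if $F$ is satisfiable. A running time of $O(n^{j+2-\varepsilon})$ with $\varepsilon<1$ would thus decide satisfiability in time $O(2^{(1-\varepsilon/(j+2))v})$. □

By Lemma 4.1(2), for $r<\rho(\kappa)$ and every large Γ we can take $j\ge\kappa'\Gamma$ here, with $\kappa'>\kappa$. So the lower bound on the exponent carries over to running times.

If Γ is part of the input, we replace interpolation by list decoding, using a theorem of Guruswami and Sudan (1999). Given $m$ distinct points of $\mathbb F_p^2$, whose first coordinates may repeat, all polynomials of degree at most $v$ passing through more than $\sqrt{vm}$ of them can be listed in time polynomial in $m$ and $p$.

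**Theorem 5.2.** *For every $1\le r<\rho(0)$, there is a polynomially solvable nominal problem for which finding an $r$-approximate solution is NP-hard when Γ is part of the input.*

*Proof.* The feasible set is specified by a CNF formula $F$ with $v$ variables. Use Lemma 4.1(2) with $\kappa=0$ and a sufficiently large $\Gamma=\Theta(v)$ satisfying $\Gamma\ge Cv/\kappa'^2$. Then $vm\le\kappa'^2\Gamma^2\le j^2$. Let $p$ be the smallest prime that is at least $m$, so that $n=2mp=O(v^2)$.

Let $Z$ consist of the words $z(P)$ for those polynomials $P$ of degree less than $v$ whose coefficient vector lies in $\{0,1\}^v$ and satisfies $F$. If $z(P)$ is exposed, then $P$ passes through more than $j\ge\sqrt{vm}$ points of $A_w$ or of $B_w$. We list all such polynomials and test each against $F$. This solves the nominal problem in polynomial time.

As before, an $r$-approximate solution decides the satisfiability of $F$. □

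### 5.2 Vertex Covers and Minimum Cuts

The threshold $\rho(0)$ also occurs for classical problems. The *density* of a subset is its size divided by the size of the set containing it. We use Lemma 9 of Manurangsi (2017), stated for the bipartite complement. Assuming SSEH (Raghavendra and Steurer, 2010), for every $\xi>0$ it is NP-hard to distinguish the following two cases for a bipartite graph with sides $U$ and $U'$ of equal size:

- **Yes:** there are $U_1\subseteq U$ and $U_1'\subseteq U'$, both of density at least $1/2-\xi$, with no edge between them.
- **No:** any two subsets of $U$ and $U'$ of density at least $\xi$ are joined by an edge.

We need other densities than $1/2$ and obtain them from a tensor power. Chuzhoy et al. (2012) use this operation to amplify a related gap.

**Theorem 5.3.** *Assume SSEH, and let $1\le r<\rho(0)$. Then finding an $r$-approximate solution is NP-hard for the bipartite vertex cover problem and for the directed minimum source–sink cut problem, already for $\Gamma=n$.*

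*Proof.* Choose a rational $s$, an integer $g$ and $u\in(0,1)$ such that $2^gu$ is an integer and $R(0,us,s)>r$. By continuity, there are rationals $H\ge\varphi(s)$ and $\zeta\in(0,1)$ with

$$
\varphi((1-\zeta)s)>r\bigl(\varphi((u+\zeta)s)+(1-u+\zeta)H\bigr). \tag{10}
$$

Take a graph as above for $\xi:=\zeta/g$. We form the bipartite graph with sides $U^g$ and $U'^g$ in which two tuples are adjacent if they are adjacent in every coordinate. Let $\nu:=|U|^g$. Vertices in $U^g$ get nominal cost $H/\nu$ and deviation $0$. Vertices in $U'^g$ get nominal cost $0$ and deviation $s/\nu$.

*Yes case.* The *pattern* of $y\in U^g$ is the 0/1-vector marking its coordinates in $U_1$. The pattern of $y'\in U'^g$ marks its coordinates outside $U_1'$. If $y$ and $y'$ are adjacent, the pattern of $y$ is componentwise at most that of $y'$.

Let $\mathcal A$ be the set of the $2^gu$ lexicographically largest patterns, which is closed upwards. The vertices $y$ with pattern outside $\mathcal A$ and the vertices $y'$ with pattern in $\mathcal A$ therefore form a vertex cover.

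For a random $y$, the pattern has independent bits, each equal to $1$ with probability at least $1/2-\xi$. For a random $y'$, this probability is at most $1/2+\xi$. Coupling with unbiased bits shows that the cover has density at most $1-u+\zeta$ in $U^g$ and at most $u+\zeta$ in $U'^g$. By (10), its value is less than $\varphi((1-\zeta)s)/r$.

*No case.* We show by induction on $i$ that any two subsets of $U^i$ and $U'^i$ of density at least $i\xi$ are joined by an edge. For $i=1$, this is the assumption. For $i>1$, consider in each subset the first coordinates whose fibre has density at least $(i-1)\xi$. They have density at least $\xi$, since otherwise the subset would have density below $i\xi$. Two such first coordinates are therefore adjacent, and the induction hypothesis applies to their fibres.

Consequently, every vertex cover has density above $1-\zeta$ in one of the two sides. Any set with this property has value at least
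$$\min\{(1-\zeta)H,\ \varphi((1-\zeta)s)\}=\varphi((1-\zeta)s),$$
where we used convexity and $H\ge\varphi(s)$.

So an $r$-approximate cover has density above $1-\zeta$ in one side if and only if we are in the No case.

*Cuts.* Add an arc from a source to each vertex of $U^g$ and an arc from each vertex of $U'^g$ to a sink. Each such arc carries the data of its vertex. Direct the edges from $U^g$ to $U'^g$, with nominal cost $H$ and deviation $0$. A cut containing one of these middle arcs has value at least $H\ge\varphi((1-\zeta)s)$. Every other cut corresponds to a vertex cover, and the arcs of every vertex cover contain a cut. The two cases are thus separated as before. □

Both nominal problems are polynomially solvable for non-negative costs. Hence Theorem 3.1 matches Theorem 5.3 whenever $\varphi$ can be evaluated in polynomial time.

## 6 Linear and Quadratic Reserves

We finish by computing the curve in two cases. The first is the reserve studied in Section 4 of Bärmann et al. (2019), normalized to vanish at $\underline\delta$.

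**Theorem 6.1.** *Let $\lambda>0$.*

1. *For $f(\delta)=\lambda(\delta-\underline\delta)$ on $[\underline\delta,\bar\delta]$ with $0<\underline\delta<\bar\delta$ and $Q:=\bar\delta/\underline\delta$,*
$$\rho(\kappa)=\frac{1+\sqrt{\kappa+(1-\kappa)Q}}{2}.$$
*If instead $0=\underline\delta<\bar\delta$, then $\rho(\kappa)=\infty$ for all $\kappa<1$.*
2. *For $f(\delta)=\lambda(\delta-\underline\delta)^2$ on $[\underline\delta,\infty)$,*
$$\rho(\kappa)=\frac{4}{4-(1-\kappa)^2}.$$

*Proof.* In the linear case, $\varphi(t)=\underline\delta t+(\bar\delta-\underline\delta)\max\{t-\lambda,0\}$. For $\underline\delta=0$, the conclusion of Lemma 2.2(2) fails at $t=\lambda$, so $\rho(\kappa)=\infty$.

Otherwise, rescaling the argument and the values of $\varphi$ lets us assume $\lambda=\underline\delta=1$. The chord $L_{\kappa s,s}$ differs from $\varphi$ on $[\kappa s,s]$ only if $\kappa s<1<s$, and the difference is largest at $t=1$. Put $M:=\kappa+(1-\kappa)Q$ and $b:=\varphi(s)/s=Q-(Q-1)/s$. Then $b$ ranges over $(1,M)$, and
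$$\frac{L_{\kappa s,s}(1)-\varphi(1)}{\varphi(s)}=\frac{(Q-1)(s-1)(1-\kappa s)}{(1-\kappa)\,s\,\varphi(s)}=\frac{(b-1)(M-b)}{(M-1)\,b}.$$
The maximum is attained at $b=\sqrt M$ and equals $(\sqrt M-1)/(\sqrt M+1)$. By (2), $\rho(\kappa)=(1+\sqrt M)/2$.

In the quadratic case, $\varphi(t)=\underline\delta t+t^2/(4\lambda)$, and so
$$L_{\kappa s,s}(t)-\varphi(t)=\frac{(t-\kappa s)(s-t)}{4\lambda}.$$
This is largest at $t=(1+\kappa)s/2$, with value $(1-\kappa)^2s^2/(16\lambda)$. As $\sup_s s^2/(4\lambda\varphi(s))=1$, we get $1-1/\rho(\kappa)=(1-\kappa)^2/4$. □

Both finite curves decrease continuously and strictly to $1$, so they can be inverted. Let $1<r<\rho(0)$ and $\varepsilon>0$. By Theorem 4.5, for every large fixed Γ the number of calls needed for ratio $r$ lies between $\Omega(n^{(\kappa(r)-\varepsilon)\Gamma})$ and $O(n^{(\kappa(r)+\varepsilon)\Gamma})$, with $\kappa(r)$ as in Table 1.

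| Reserve | Threshold $\rho(0)$ | Exponent $\kappa(r)$ |
|---|---|---|
| linear, $Q=\bar\delta/\underline\delta$ | $(1+\sqrt Q)/2$ | $\bigl(Q-(2r-1)^2\bigr)/(Q-1)$ |
| quadratic | $4/3$ | $1-2\sqrt{1-1/r}$ |

Table 1: The polynomial threshold and the cost of ratios below it

For the quadratic reserve, the bounds can be exact without letting Γ grow.

**Corollary 6.2.** *Consider the quadratic reserve of Theorem 6.1. Fix $1\le j\le\Gamma-2$ with $\Gamma-j$ even, and let*
$$r_j:=\frac{4\Gamma^2}{4\Gamma^2-(\Gamma-j)^2}.$$
*Then $O(n^j)$ calls suffice for every ratio $r>r_j$, while $\Omega(n^{j+1})$ calls are necessary for every ratio $1\le r<r_j$.*

*Proof.* We have $r_j=\rho(j/\Gamma)$, so the upper bound is Theorem 3.1. For $k:=(j+\Gamma)/2$, the proof of Theorem 6.1 shows $\sup_D R(jD,kD,\Gamma D)=r_j$. Lemma 4.1(1) and Theorem 4.4 give the lower bound. □

For example, with $\Gamma=20$, every ratio above $16/15$ is attained with $O(n^{10})$ nominal problems, and every ratio below $16/15$ requires $\Omega(n^{11})$.

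## 7 Conclusions

For 0/1-minimization with non-negative data, the power of a nominal solver under scaling is described by a single curve, determined by the chords of the conjugate $\varphi$ of the reserve. Its value at zero is the threshold for polynomially many calls. The rest of the curve gives the asymptotically optimal exponent for better ratios. Reductions to a fixed-parameter number of nominal problems are therefore impossible for any ratio below $\rho(0)$.

Two questions remain open. For small Γ and general reserves, the integrality of $k$ leaves a gap between Theorems 3.1 and 4.4. Moreover, while minimum cuts realize $\rho(0)$ under SSEH, the problems that realize the whole curve in Section 5.1 are built from codes, and we do not know a classical problem that does so.
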